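# The worst-case accuracy of conjugate mixture priors for multiple network data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior inference on the dispersion, expected edge density and approximate expected clustering coefficient of a centered Erdős–Rényi distribution. The data are a fixed number $n\ge2$ of networks on $N$ nodes, and the dispersion lies in a fixed compact subinterval of $(0,1/2)$. Among priors that mix $K$ edge-independent components, with $\log K\le cN^{3/2}$, the best worst-case contraction radius for the three quantities jointly has order $\sqrt{N/(N+\log K)}$. Uniform consistency is attainable if and only if $\log K/N\to\infty$, although sample moments have error of order $1/N$. The lower bound covers the model of Barile, Capozio and Nipoti (2026) for every choice of hyperparameters.

## 1 Introduction

A sample of networks on a common node set is often reported through a few population summaries, such as density and clustering. The centered Erdős–Rényi (CER) distribution of Lunagómez et al. (2021) treats each network as a copy of a central graph with independently flipped entries. Barile, Capozio and Nipoti (2026), henceforth BCN, express the summaries through the CER parameters and give a conjugate prior for the central graph. In their experiments the posterior is accurate with $n\ge100$ networks, but it underestimates clustering when $n=10$ and $N\ge100$. Moment estimators remain consistent with few networks (Chang et al., 2022; see MacDonald and Kolaczyk, 2026, for dynamic networks). The natural Bayesian remedy is a richer prior: a mixture of conjugate priors, a block model (Le et al., 2018; Peixoto, 2018), or a latent space model (Gollini and Murphy, 2016). All of these mix edge-independent distributions.

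We determine how far this remedy can go when $n$ is fixed and the number $K$ of components satisfies $\log K\le cN^{3/2}$. First, for every such prior we find a central graph at which the posterior misses the dispersion or the clustering coefficient by a multiple of $\sqrt{N/(N+\log K)}$. Second, we construct a prior that attains this accuracy for every central graph. In this range, a small error $\varepsilon$ costs $\exp\{\Theta(N/\varepsilon^2)\}$ components.

The closest negative results concern different questions. Seshadhri et al. (2020) and Chanpuriya et al. (2021) bound the number of triangles that one edge-independent model can generate, under rank or overlap constraints. Our components are unconstrained, and we study the posterior. Ritov et al. (2014) give high-dimensional examples in which posteriors fail for easily estimated functionals; here the failure is quantified by the size of the prior. Conlon and Fox (2012) show that the exponent $\varepsilon^{-2}$ in the weak regularity lemma of Frieze and Kannan (1999) is optimal. That does not imply our lower bound, since a posterior need not approximate the graph to get a few numbers right. Our upper bound adapts weak regularity in the form used by Błasiok et al. (2024), where minimizing a penalized loss yields multicalibration (Hébert-Johnson et al., 2018).

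## 2 Modeling tools

Let $N\ge3$ and $M=\binom N2$. We identify graphs with vectors in $\{0,1\}^M$, indexed by node pairs $e=ij$. Operations on vectors are entrywise, and

$$\langle X,Y\rangle=\frac1M\sum_eX_eY_e,\qquad \|X\|=\langle X,X\rangle^{1/2},\qquad \|X\|_1=\langle 1,|X|\rangle .$$

For node sets $U,V$, put $h^{U,V}_{ij}=\frac12(\mathbf 1_{\{i\in U,j\in V\}}+\mathbf 1_{\{j\in U,i\in V\}})$. The cut norm is $\|X\|_\square=\max_{U,V}|\langle h^{U,V},X\rangle|$, so that $\|X\|_\square\le\|X\|_1\le\|X\|$.

Throughout, $n\ge2$ and a compact interval $I\subset(0,1/2)$ are fixed. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and $I$.

### 2.1 The CER distribution and its summaries

A graph with distribution $\mathrm{CER}(C,\alpha)$ is obtained by flipping each entry of $C$ independently with probability $\alpha\in(0,1/2)$. We observe $n$ independent copies and let $S_e$ count those containing $e$.

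For $Z\in[0,1]^M$, let $t(Z)$ and $v(Z)$ be the averages of $Z_{ij}Z_{il}Z_{jl}$ and $Z_{ij}Z_{il}$ over ordered triples of distinct nodes. For $X\in[0,1]^M$, define

$$\mathscr D(X,\alpha)=\langle1,Z\rangle,\qquad \mathscr C^*(X,\alpha)=\frac{t(Z)}{v(Z)},\qquad\text{where } Z=\alpha+(1-2\alpha)X .$$

At $X=C$ these are the expected edge density and the approximate expected global clustering coefficient of BCN.

Both are easy to estimate. The vector $S/n$ has independent entries and mean $Z$, and $\langle1,\cdot\rangle$, $t$ and $v$ are multilinear with partial derivatives at most $3/M$. By the Efron–Stein inequality, substituting $S/n$ for $Z$ gives errors $O_P(1/N)$, uniformly in $C$ and $\alpha\in I$. The identity $\mathbb E[S_e(n-S_e)]=n(n-1)\alpha(1-\alpha)$ gives the same rate for $\alpha$.

### 2.2 Priors with $K$ components

A component is a pair $\theta=(a,P)\in(0,1/2)\times[0,1]^M$. We consider the model

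$$\theta\sim\Pi,\qquad \tilde C_e\mid\theta\overset{\rm ind}\sim\mathrm{Bernoulli}(P_e),\qquad G_1,\dots,G_n\mid \tilde C,\theta\overset{\rm iid}\sim\mathrm{CER}(\tilde C,a).\tag{1}$$

**Definition 1.** The class $\mathcal P_K$ consists of the priors $\Pi$ concentrated on a union of $K$ Borel sets, each of diameter at most $1/N$ in the metric $|a-a'|+\|P-P'\|_1$.

This class contains all priors with at most $K$ atoms, and many continuous ones. The generalized CER prior of BCN has edge log-odds $n_0(2W_e-1)\log\{(1-a)/a\}$, with $W\in[0,1]^M$ and $n_0>0$. For a given $a$, every $P\in(0,1)^M$ has this form. As $a$ varies, each $P_e$ moves monotonically within an interval of length $1/2$, so $\theta$ traces a curve of length at most one. Their model therefore belongs to $\mathcal P_N$, whatever $W$, $n_0$ and the prior on the dispersion. A mixture of $K$ such models belongs to $\mathcal P_{NK}$.

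We next describe what one component does to the data. Let $f_{a,0}$ and $f_{a,1}$ be the $\mathrm{Binomial}(n,a)$ and $\mathrm{Binomial}(n,1-a)$ mass functions, and put

$$f_{a,p}=(1-p)f_{a,0}+pf_{a,1},\qquad \mu_{a,p}=\frac{pf_{a,1}}{f_{a,p}}.$$

Given $\theta$ and the data, the edges of $\tilde C$ are independent with probabilities $\mu_\theta(S)_e=\mu_{a,P_e}(S_e)$.

Suppose the true dispersion is $\alpha$ and the true location has independent edges with probabilities $Q\in[0,1]^M$. The counts are then independent, with $S_e\sim f_{\alpha,Q_e}$. Direct summation shows that $\mu_{(\alpha,P)}(S)$ has mean

$$F_P(Q)=\{1-\rho(P)\}Q+\rho(P)P,\qquad \rho(p)=\sum_{s=0}^n\frac{f_{\alpha,0}(s)f_{\alpha,1}(s)}{f_{\alpha,p}(s)}.\tag{2}$$

Here $\rho_0\le\rho(p)\le1$, where $\rho_0=\sum_s\min\{f_{\alpha,0}(s),f_{\alpha,1}(s)\}>0$; see Appendix A. Every component thus shrinks the truth toward its own $P$ by a fraction that does not vanish as $N$ grows.

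## 3 Posterior accuracy and the number of components

Write $\Pr_{C,\alpha}$ for the joint law of a sample from $\mathrm{CER}(C,\alpha)$ and one draw $(\tilde C,a)$ from the resulting posterior in (1). Set

$$\varepsilon=\varepsilon_{N,K}=\sqrt{\frac{N}{N+\log K}} .$$

The next two propositions are our main results. Proofs are deferred to the appendices.

**Proposition 1.** *Fix $n\ge2$ and $\alpha\in(0,1/2)$. There are $c>0$ and $N_0$, depending only on $n$ and $\alpha$, with the following property. If $N\ge N_0$, $\log K\le cN^{3/2}$ and $\Pi\in\mathcal P_K$, then for some graph $C$ and some sign $\varsigma\in\{-1,1\}$,*

$$\Pr\nolimits_{C,\alpha}\Big(|a-\alpha|\le c\varepsilon\ \text{ and }\ \varsigma\{\mathscr C^*(\tilde C,a)-\mathscr C^*(C,\alpha)\}\le c\varepsilon\Big)\le4e^{-N}.$$

The prior may depend on the true $\alpha$. If it fixes the dispersion at that value, the posterior for the clustering coefficient lies almost entirely on one side of the truth. The posterior mean then has bias at least $c\varepsilon/2$ in absolute value for large $N$.

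For the converse, let

$$\Delta=|a-\alpha|+|\mathscr D(\tilde C,a)-\mathscr D(C,\alpha)|+|\mathscr C^*(\tilde C,a)-\mathscr C^*(C,\alpha)| .$$

**Proposition 2.** *There is $B$, depending only on $n$ and $I$, such that whenever $\log K\le N^{3/2}$, some prior with at most $K$ atoms in $I\times(0,1)^M$ satisfies*

$$\sup_{C}\ \sup_{\alpha\in I}\ \Pr\nolimits_{C,\alpha}\big(\Delta+\|\tilde C-C\|_\square>B\varepsilon\big)\le3e^{-N}.$$

This prior is a finite mixture of the conjugate distributions of BCN. It recovers the whole graph in cut norm, at the same order of cost that Proposition 1 demands for two numbers.

Define the worst-case contraction radius

$$r_N(\Pi)=\inf\Big\{r:\ \sup_C\sup_{\alpha\in I}\Pr\nolimits_{C,\alpha}(\Delta>r)\le\tfrac12\Big\}.$$

**Corollary 1.** *There is $c>0$, depending only on $n$ and $I$, such that for large $N$ and $\log K\le cN^{3/2}$,*

$$\inf_{\Pi\in\mathcal P_K}r_N(\Pi)\asymp\sqrt{\frac N{N+\log K}} .$$

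*For an arbitrary sequence $K_N$, priors $\Pi_N\in\mathcal P_{K_N}$ with $r_N(\Pi_N)\to0$ exist if and only if $\log K_N/N\to\infty$.*

In particular, any radius $o(N^{-1/4})$, including the rate $1/N$ of the moment estimators, needs more than $\exp(cN^{3/2})$ components. Familiar priors have far fewer.

**Corollary 2.** *For large $N$, the following hold for every joint prior on the dispersion and the remaining parameters.*

*(a) For the model of BCN with any fixed $W$ and $n_0$, and for any mixture of at most $e^N$ such models, $r_N\gtrsim1$.*

*(b) For a stochastic block model with $q$ blocks, where $2\le q\le\sqrt{N/\log N}$, we have $r_N\gtrsim(\log q)^{-1/2}$.*

*(c) Let $P_{ij}=\psi(\beta-|z_i-z_j|^2)$ or $P_{ij}=\psi(\beta+z_i\cdot z_j)$, with a fixed monotone link $\psi$, $\beta\in\mathbb R$ and $z_i\in\mathbb R^d$. If $1\le d\le\sqrt N/\log^2N$, then $r_N\gtrsim(d\log N)^{-1/2}$.*

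**Remark 1.** The obstacle is clustering. A prior with $N^2$ Erdős–Rényi components already recovers $\alpha$ and $\mathscr D$ to within $O(N^{-1/2})$, uniformly in $C$ and $\alpha\in I$.

The difficulty in Proposition 1 is that a mixture could offset the shrinkage (2) by selecting a deliberately distorted component. However, the expected log-likelihood is affine in $Q$, so each component is favored on a convex set of truths. The following geometric statement shows that the distortion cannot be correct throughout all of these sets.

**Proposition 3.** *Fix $n$ and $\alpha$. There are $\eta\in(0,1/3)$ and $c_1>0$ such that the following holds for large $N$ and $\log K\le N^{3/2}$. Let $[0,1-\eta]^M$ be the union of at most $K$ closed convex sets $\mathcal K_u$, and let $R_u\in[0,\eta]^M$ and $P_u\in[0,1]^M$ be arbitrary. Then, for some $u$ and some $Q\in\mathcal K_u+R_u$,*

$$|\mathscr C^*(F_{P_u}(Q),\alpha)-\mathscr C^*(Q,\alpha)|\ge c_1\varepsilon .$$

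The proof uses a Hadamard matrix of order $k\asymp\varepsilon^{-2}$ to build an affine family of truths with dimension of order $Nk$. On this family the triangle density has a quadratic term of size $k^{-1/2}$. That term is nearly as large as edge probabilities in $[0,1]$ allow, so no component can restore it after shrinkage. One of the convex sets is large enough for the deficit to show.

**Remark 2.** We do not determine the optimal radius when $\log K>cN^{3/2}$, and we make no computational claim for the prior in Proposition 2. The results concern posteriors and do not cover the thresholded empirical Bayes estimator of BCN.

## 4 A numerical illustration

BCN simulate the location from two communities of equal expected size, with edge probabilities $0.8$ within and $0.1$ between communities, and take $\alpha=0.2$. Their semi-conjugate prior has $P\equiv1/2$. For simplicity we hold the dispersion at its true value.

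For $n=10$, formula (2) gives $\rho(1/2)\approx0.0506$, so the two probabilities are shrunk to $0.785$ and $0.120$. As $N\to\infty$, the true value of $\mathscr C^*$ tends to $0.512$, while the posterior concentrates at $0.507$, by Propositions 4 and 5 below. The underestimation that BCN report therefore persists however large the network is.

The shrinkage $\rho(1/2)$ decays exponentially in $n$, and the constant in Proposition 1 also depends on $n$. There is thus no conflict with their accurate results for $n\ge100$.

# Appendices

Appendix A contains estimates shared by the two bounds. Appendices B and C prove the lower and upper bounds, and Appendix D proves the corollaries.

## Appendix A. Continuity and concentration

Put

$$\sigma=\frac{\sqrt{N+\log K}}N,\qquad \ell(\theta)=\frac1M\sum_e\log f_{a,P_e}(S_e).$$

The posterior of $\theta$ is proportional to $e^{M\ell(\theta)}\Pi(d\theta)$. Let $\Lambda_Q(\theta)$ be the mean of $\ell(\theta)$ when $S_e\sim f_{\alpha,Q_e}$. We shall use

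$$\sigma^2\ge\frac1N,\qquad 4M\sigma^2\ge N+\log K,\qquad \frac\sigma\varepsilon=\frac{N+\log K}{N^{3/2}}.\tag{3}$$

On $I\times[0,1]$ we have $f_{a,p}(s)\ge(\min I)^n$. Hence $\log f_{a,p}(s)$ and $\mu_{a,p}(s)$ have bounded first and second derivatives in $(a,p)$. Moreover, uniformly in $\alpha\in I$ and $p\in[0,1]$,

$$J(p):=\sum_s\frac{\{f_{\alpha,1}(s)-f_{\alpha,0}(s)\}^2}{f_{\alpha,p}(s)}\asymp1 .$$

Expanding $f_{\alpha,0}$ and $f_{\alpha,1}$ about $f_{\alpha,p}$ gives $\rho(p)=1-p(1-p)J(p)\le1$. The inequality $f_{\alpha,p}\le\max(f_{\alpha,0},f_{\alpha,1})$ gives $\rho(p)\ge\rho_0$.

The first estimate is the standard counting lemma.

**Proposition 4.** *For $X,X'\in[0,1]^M$ and $a,a'\in I$,*

$$|\mathscr D(X,a)-\mathscr D(X',a')|+|\mathscr C^*(X,a)-\mathscr C^*(X',a')|\lesssim\|X-X'\|_\square+|a-a'|.$$

*Proof.* The corresponding vectors satisfy $\|Z-Z'\|_\square\le\|X-X'\|_\square+|a-a'|$, which settles $\mathscr D$. In $t$ and $v$, replace one factor of $Z$ by $Z'$ at a time, and fix the node not involved in that factor. What remains is a sum $\sum_{i\ne j}(Z-Z')_{ij}y_iy'_j$ with $y,y'\in[0,1]^N$. By bilinearity, its absolute value is at most $N(N-1)\|Z-Z'\|_\square$. Thus $t$ and $v$ are Lipschitz in cut norm. Finally, $v\ge(\min I)^2$. ∎

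**Proposition 5.** *(a) Let $\alpha\in I$, let $S_e\sim f_{\alpha,Q_e}$ be independent, and let $\Theta\subset I\times[0,1]^M$ have at most $K$ points. With probability at least $1-e^{-N}$, all $\theta,\theta'\in\Theta$ satisfy*

$$|\ell(\theta)-\ell(\theta')-\Lambda_Q(\theta)+\Lambda_Q(\theta')|\lesssim\sigma\,(|a-a'|+\|P-P'\|),\tag{4}$$

$$\|\mu_\theta(S)-F_P(Q)\|_\square\lesssim\sigma+|a-\alpha|.\tag{5}$$

*(b) With probability at least $1-e^{-N}$, a graph with independent edges is within $O(N^{-1/2})$ of its mean in cut norm.*

*Proof.* The $e$th summand of $\ell(\theta)-\ell(\theta')$ is $O(|a-a'|+|P_e-P'_e|)/M$. By Hoeffding's inequality, a deviation larger than $y(|a-a'|+\|P-P'\|)$ has probability at most $2e^{-c'My^2}$, for a constant $c'>0$. Take $y$ to be a large multiple of $\sigma$, sum over at most $K^2$ pairs, and use (3). This gives (4).

For (5), replace $a$ by $\alpha$ at a cost $O(|a-\alpha|)$. Then use (2) and apply Hoeffding's inequality to the at most $4^NK$ averages $\langle h^{U,V},\mu_{(\alpha,P)}(S)\rangle$. Part (b) follows in the same way from $4^N$ averages. ∎

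## Appendix B. Lower bound: proofs

### B.1 Convex covers

Let $\gamma$ denote standard Gaussian measure. We use two classical results.

- **Šidák (1967).** A centered Gaussian vector $(g_i)$ satisfies $\Pr(|g_i|\le T\text{ for all }i)\ge\prod_i\Pr(|g_i|\le T)$.
- **Brascamp and Lieb (1976).** If $\nu$ is $\gamma$ conditioned on a convex set of positive measure, then $\operatorname{Var}_\nu g\le\mathbb E_\nu|\nabla g|^2$ for smooth $g$.

*Proof of Proposition 3.* In this proof, the constants in $O(\cdot)$ depend only on $\alpha$. The number $\eta\in(0,1/3)$ is chosen at the end.

**Step 1: a family of truths.** Let $k$ be the least power of two with $k\ge2\eta^{-3}\varepsilon^{-2}$, and let $m=k\lfloor\eta N/k\rfloor$. Since $\varepsilon^{-2}\le1+\sqrt N$, for large $N$ we have

$$\eta N/2\le m\le\eta N,\qquad \eta^{-2}\le k\le m,\qquad \log K\le\eta^2mk.\tag{6}$$

Take disjoint node sets $V_0,V_1,V_2$ of size $m$. Assign a unit vector $\phi_j\in\mathbb R^k$ to every $j\in V_1\cup V_2$ as follows. On $V_1$, use each standard basis vector $m/k$ times. On $V_2$, use each row of a Hadamard matrix of order $k$, divided by $\sqrt k$, also $m/k$ times. Then

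$$\phi_j\cdot\phi_l=\chi_{jl}k^{-1/2},\quad\chi_{jl}\in\{-1,1\},\qquad j\in V_1,\ l\in V_2 .$$

Both systems repeat an orthonormal basis. Hence, for $r=1,2$ and any $y_j\in[-1,1]$,

$$\sum_{j\in V_r}\phi_j\phi_j^\top=\frac mk\,\mathrm{Id},\qquad\Big|\sum_{j\in V_r}y_j\phi_j\Big|\le\frac m{\sqrt k}.\tag{7}$$

Choose $T=T(\eta)\ge1$ with $\gamma([-T,T])^2\ge e^{-\eta^2}$. For $x=(x_i)_{i\in V_0}\in(\mathbb R^k)^m$, define

$$\begin{aligned}Y(x)_{ij}&=\frac14+\frac{x_i\cdot\phi_j}{4T},&& i\in V_0,\ j\in V_1\cup V_2,\\ Y(x)_{jl}&=(1-\eta)\mathbf 1_{\{\chi_{jl}=1\}},&& j\in V_1,\ l\in V_2,\end{aligned}$$

and set all other entries to zero. We call the pairs in the first line *variable*.

Let $\mathcal B$ be the set where $|x_i\cdot\phi_j|\le T$ for all variable pairs. On $\mathcal B$ we have $Y(x)\in[0,1-\eta]^M$. There are $2mk$ distinct constraints, so Šidák's inequality gives $\gamma(\mathcal B)\ge e^{-\eta^2mk}$.

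**Step 2: one large convex set.** By (6), for some $u$ the compact convex set $\mathcal A=\{x\in\mathcal B:Y(x)\in\mathcal K_u\}$ has $\gamma(\mathcal A)\ge e^{-2\eta^2mk}$. Let $\nu$ be $\gamma$ conditioned on $\mathcal A$, with mean $\bar x\in\mathcal A$ and covariance $\Sigma$.

By the Brascamp–Lieb inequality, the eigenvalues $\tau$ of $\Sigma$ lie in $(0,1]$. Gaussian laws maximize entropy for a given covariance, so

$$2\eta^2mk\ge-\log\gamma(\mathcal A)=\mathrm{KL}(\nu\,\|\,\gamma)\ge\frac12\sum_\tau(\tau-1-\log\tau)\ge\frac14\sum_\tau(1-\tau)^2 .$$

Thus $E=\Sigma-\mathrm{Id}$ has squared Frobenius norm at most $8\eta^2mk$. Write $E_{ii'}$ for its $k\times k$ blocks. With $j,l$ ranging over $V_1\cup V_2$, the first identity in (7) gives

$$\sum_{i,j,l}(\phi_j^\top E_{ii}\phi_l)^2=\frac{4m^2}{k^2}\sum_i\|E_{ii}\|_F^2\le\frac{32\eta^2m^3}k,$$

$$\sum_{i\ne i'}\sum_j(\phi_j^\top E_{ii'}\phi_j)^2\le\frac{2m}k\sum_{i\ne i'}\|E_{ii'}\|_F^2\le16\eta^2m^2\le\frac{16\eta^2m^3}k.$$

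For a variable pair $e=ij$, put $\xi_e=x_i\cdot\phi_j$. Write $e\sim e'$ when two distinct variable pairs share a node. There are $O(m^3)$ such couples, so the Cauchy–Schwarz inequality yields

$$\sum_{e\sim e'}\big|\operatorname{Cov}_\nu(\xi_e,\xi_{e'})-\operatorname{Cov}_\gamma(\xi_e,\xi_{e'})\big|=O(\eta m^3k^{-1/2}).\tag{8}$$

Under $\gamma$, the couple $ij,il$ with $(i,j,l)\in V_0\times V_1\times V_2$ has covariance $\chi_{jl}k^{-1/2}$. Every other couple has covariance zero, except those of the form $ij,il$ with $\phi_j=\phi_l$. These have covariance one, and there are at most $m^3/k\le\eta m^3k^{-1/2}$ of them.

**Step 3: curvature of the clustering coefficient.** Put $Q(x)=Y(x)+R_u$. We treat together the two vectors

$$Z^{\rm true}(x)=\alpha+(1-2\alpha)Q(x),\qquad Z^{\rm post}(x)=\alpha+(1-2\alpha)F_{P_u}(Q(x)).$$

Let $Z$ be either one. On $\mathcal A$, its entries lie in $[\alpha,1-\alpha]$. On variable pairs, $Z_e$ equals a constant plus $bw_e\xi_e$, where $b=(1-2\alpha)/(4T)$. Its other entries are constant. By (2), $w_e=1$ for $Z^{\rm true}$, while $0\le w_e\le1-\rho_0$ for $Z^{\rm post}$. Define

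$$\lambda=\frac{6b^2m^3k^{-1/2}}{N(N-1)(N-2)},\qquad H=\frac1{m^3}\sum_{(i,j,l)\in V_0\times V_1\times V_2}w_{ij}w_{il}\chi_{jl}\Big(Z_{jl}-\frac12\Big).$$

Write $t,v$ for $t(Z(x)),v(Z(x))$, and $\bar t,\bar v$ for their values at $\bar x$.

The variable pairs form a bipartite graph, so a triangle contains at most two of them. Each unordered couple $e\sim e'$ lies in exactly one triangle; call its third side $e''$. Then

$$\mathbb E_\nu t-\bar t=\frac{6b^2}{N(N-1)(N-2)}\sum_{e\sim e'}w_ew_{e'}Z_{e''}\operatorname{Cov}_\nu(\xi_e,\xi_{e'}).$$

The same formula gives $\mathbb E_\nu v-\bar v$ when $Z_{e''}$ is replaced by $1/3$. For each $i\in V_0$, the second part of (7) gives

$$\Big|\frac1{m^2}\sum_{j\in V_1,\,l\in V_2}w_{ij}w_{il}\chi_{jl}\Big|=\frac{\sqrt k}{m^2}\Big|\Big(\sum_{j\in V_1}w_{ij}\phi_j\Big)\cdot\Big(\sum_{l\in V_2}w_{il}\phi_l\Big)\Big|\le k^{-1/2}\le\eta .$$

Combining this with (8) and the covariances under $\gamma$, we obtain

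$$\mathbb E_\nu t-\bar t=\lambda\{H+O(\eta)\},\qquad \mathbb E_\nu v-\bar v=O(\eta\lambda).\tag{9}$$

The partial derivatives of $t$ and $v$ with respect to $Z_e$ lie in $[0,3/M]$. By (7), their squared gradients in $x$ are at most $36b^2m^3/(kM^2)=O(\eta\lambda)$. The Brascamp–Lieb inequality, (9) and $\lambda=O(\eta)$ now give

$$\mathbb E_\nu(t-\bar t)^2+\mathbb E_\nu(v-\bar v)^2=O(\eta\lambda).$$

The map $(t,v)\mapsto t/v$ has bounded first and second derivatives on $[0,1]\times[\alpha^2,1]$. Taylor's formula therefore yields

$$\mathbb E_\nu\frac tv-\frac{\bar t}{\bar v}=\lambda\Big\{\frac H{\bar v}+O(\eta)\Big\}.\tag{10}$$

**Step 4: comparison.** For $Z^{\rm true}$, every term of $H$ is at least $\frac12-\alpha-\eta$. Also $\bar v\le\alpha^2+O(\eta)$, because $Q_e\le\eta$ outside a fraction $O(\eta^2)$ of the pairs.

For $Z^{\rm post}$, we have $|H|\le(1-\rho_0)^2(\frac12-\alpha)$ and $\bar v\ge\alpha^2$.

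Let $\Gamma(x)=\mathscr C^*(Q(x),\alpha)-\mathscr C^*(F_{P_u}(Q(x)),\alpha)$. Subtracting the two instances of (10) gives

$$\mathbb E_\nu\Gamma-\Gamma(\bar x)\ge\lambda\Big[\frac{\{1-(1-\rho_0)^2\}(\frac12-\alpha)}{\alpha^2}-O(\eta)\Big].$$

Fix $\eta$, depending only on $n$ and $\alpha$, so that the bracket is at least half its first term. By (6) and the choice of $k$, the number $\lambda$ is then at least a constant multiple of $\varepsilon$. Since $\bar x\in\mathcal A$, the left side is at most $2\max_{\mathcal A}|\Gamma|$. A maximizer $x$ provides the required $Q=Q(x)$. ∎

### B.2 From convex covers to posteriors

The shifts $R_u$ in Proposition 3 let us make the favored component win by a quadratic margin, which survives sampling noise. This is the proximal regularization of Moreau (1965), applied to a maximum of affine functions.

*Proof of Proposition 1.* Apply Appendix A with $I=[\alpha/2,\ \alpha/2+1/4]$, and take $\eta$ and $c_1$ from Proposition 3. Let $\zeta=c\varepsilon$, with $c\le1$ small enough that $[\alpha-c,\alpha+c]\subset I$. No implied constant below depends on $c$.

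Make the sets in Definition 1 disjoint, intersect them with $\{|a-\alpha|\le\zeta\}$, and discard those of prior mass zero. If none remains, the event in the proposition has probability zero. Otherwise, call the remaining sets $\Theta_i$, let $\pi_i=\Pi(\Theta_i)$, and choose $\theta_i=(a_i,P_i)\in\Theta_i$.

**Step 1: choice of the truth.** Define

$$d(a,p)=B_0+\sum_s\{f_{\alpha,1}(s)-f_{\alpha,0}(s)\}\log f_{a,p}(s),$$

where the constant $B_0$ is such that $0\le d\le2B_0$ on $I\times[0,1]$. Let $D_i=d(a_i,P_i)\in\mathbb R^M$. Then

$$\Lambda_Q(\theta_i)=\Lambda_0(\theta_i)+\langle D_i,Q\rangle-B_0\langle1,Q\rangle .$$

The function $d$ is Lipschitz in $a$, and $\partial_pd(\alpha,p)=J(p)\gtrsim1$. Hence

$$|a_i-a_j|+\|P_i-P_j\|\lesssim\|D_i-D_j\|+\zeta.\tag{11}$$

Put $\kappa=\eta/(2B_0)$ and

$$g_i(Y)=\frac{\log\pi_i}M+\Lambda_0(\theta_i)+\langle D_i,Y\rangle+\frac\kappa2\|D_i\|^2 .$$

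The sets $\mathcal K_i=\{Y\in[0,1-\eta]^M:g_i(Y)=\max_jg_j(Y)\}$ are closed and convex, and they cover the cube. Proposition 3, with $R_i=\kappa D_i$, gives an index $u$, a point $Y\in\mathcal K_u$ and a sign $\varsigma$ such that $Q=Y+\kappa D_u$ satisfies

$$\varsigma\{\mathscr C^*(F_{P_u}(Q),\alpha)-\mathscr C^*(Q,\alpha)\}\ge c_1\varepsilon.\tag{12}$$

Let $\delta_i=\|D_i-D_u\|$. Completing the square shows that, for every $i$,

$$\frac1M\log\frac{\pi_i}{\pi_u}+\Lambda_Q(\theta_i)-\Lambda_Q(\theta_u)=g_i(Y)-g_u(Y)-\frac\kappa2\delta_i^2\le-\frac\kappa2\delta_i^2.\tag{13}$$

**Step 2: the posterior stays near $\theta_u$.** Draw $C$ with independent edges of probabilities $Q$, and then draw the data from $\mathrm{CER}(C,\alpha)$. The counts are independent with laws $f_{\alpha,Q_e}$. Work on the event of Proposition 5(a) for the points $\theta_i$.

On each $\Theta_i$, the function $\ell$ varies by $O(1/N)=O(\sigma^2)$. By (4), (11) and (13),

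$$\frac1M\log\frac{\Pi(\Theta_i\mid S)}{\Pi(\Theta_u\mid S)}\le-\frac\kappa2\delta_i^2+O\{\sigma(\delta_i+\zeta+\sigma)\}.$$

For a large constant $B_1$, the right side is at most $-4\sigma^2$ whenever $\delta_i>B_1(\sigma+\zeta)$. By (3), these sets $\Theta_i$ have total posterior mass at most $Ke^{-4M\sigma^2}\le e^{-N}$.

**Step 3: conclusion.** Suppose the posterior draw $\theta$ has $|a-\alpha|\le\zeta$ and avoids the sets just excluded. Almost surely it lies in some $\Theta_i$ with $\delta_i\le B_1(\sigma+\zeta)$. By (11),

$$|a-a_u|+\|P-P_u\|_1\lesssim\sigma+\zeta .$$

The Lipschitz property of $\mu$ and (5) give $\|\mu_\theta(S)-F_{P_u}(Q)\|_\square\lesssim\sigma+\zeta$. Apply Proposition 5(b) to $\tilde C$, conditionally on $(\theta,S)$, and also to $C$. Outside an event of total probability at most $4e^{-N}$, the inequality $|a-\alpha|\le\zeta$ therefore implies

$$\|\tilde C-F_{P_u}(Q)\|_\square+\|C-Q\|_\square\lesssim\sigma+\zeta .$$

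By Proposition 4 and (12), it then implies

$$\varsigma\{\mathscr C^*(\tilde C,a)-\mathscr C^*(C,\alpha)\}\ge c_1\varepsilon-B_2(\sigma+\zeta)$$

for a constant $B_2$. By (3), $\sigma+\zeta\le3c\varepsilon$ for large $N$. The right side thus exceeds $c\varepsilon$ once $c<c_1/(1+3B_2)$.

The stated probability bound holds on average over $C$, and hence for at least one $C$. ∎

## Appendix C. Upper bound: proofs

*Proof of Proposition 2.* Let $B_3=-n\log(\min I)$, so that $-B_3\le\ell\le0$ on $I\times[0,1]^M$. Fix an integer $B_4\ge B_3+4$ and put

$$L=\Big\lfloor\frac{\log K}{4B_4N}\Big\rfloor\le\sqrt N .$$

If $L=0$, then $\varepsilon\gtrsim1$ and any single atom suffices, because the loss is bounded. Otherwise, set $\delta=L^{-1/2}\asymp\varepsilon$. By (3),

$$\sigma^2\le4\varepsilon^2\le\frac{4N}{\log K}\le\frac{\delta^2}4.\tag{14}$$

**Step 1: the prior.** Let $\mathcal Q$ and $I_L$ be the sets of midpoints of $L$ equal subintervals of $[0,1]$ and $I$, respectively. A *move* consists of node sets $U,V$ and a function $g:\mathcal Q\times\{0,\frac12,1\}\to\mathcal Q$. It sends $P\in\mathcal Q^M$ to the vector with entries

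$$P'_e=g(P_e,h_e^{U,V}).\tag{15}$$

There are $4^NL^{3L}\le e^{3N}$ moves. A *program* $\omega$ is a sequence of $|\omega|\le B_4L$ moves. Let $P^\omega$ be its output from a fixed starting vector in $\mathcal Q^M$.

Give $(a,\omega)$, with $a\in I_L$, prior mass proportional to $e^{-M\delta^2|\omega|}$, and set $\theta=(a,P^\omega)$. The number of atoms is at most $2Le^{3NB_4L}\le e^{4NB_4L}\le K$.

**Step 2: no move improves a posterior draw by much.** The posterior mass of $(a,\omega)$ is proportional to $e^{M\Psi(a,\omega)}$, where

$$\Psi(a,\omega)=\ell(a,P^\omega)-\delta^2|\omega| .$$

By (3) and (14), a posterior draw satisfies $\Psi\ge\max\Psi-\delta^2$ except with probability at most $Ke^{-M\delta^2}\le e^{-N}$. Fix such a draw and write $P=P^\omega$.

Comparison with the empty program gives $|\omega|\le B_3L+1$, so one more move can be appended. Hence $\ell(a',P')-\ell(a,P)\le2\delta^2$ for every $a'\in I_L$ and every $P'$ of the form (15). On the event of Proposition 5(a), with $Q=C$, it follows that

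$$\Lambda_C(a',P')-\Lambda_C(a,P)\lesssim\delta^2+\delta\,(|a'-a|+\|P'-P\|).\tag{16}$$

Rounding to the grids changes each coordinate by at most $\delta^2$, and it changes $\Lambda_C$ by $O(\delta^2)$. Thus (16) holds for every $a'\in I$, and for every $P'$ of the form (15) with $g$ taking values in $[0,1]$.

**Step 3: the dispersion.** Under $f_{a,p}$, the means of $S_e(n-S_e)$ and $S_e/n$ are $n(n-1)a(1-a)$ and $a+(1-2a)p$. Since $n\ge2$ and $\max I<1/2$, the pair $(a,p)$ is a Lipschitz function of these two means. Pinsker's inequality gives

$$\mathrm{KL}(f_{\alpha,q}\,\|\,f_{a,p})\gtrsim|a-\alpha|^2+|p-q|^2 .$$

Let $P'_e$ be the average of $C$ over the pairs $e'$ with $P_{e'}=P_e$. This vector has the form (15). Because $f_{\alpha,q}$ is affine in $q$,

$$\Lambda_C(\alpha,P')-\Lambda_C(a,P)=\frac1M\sum_e\mathrm{KL}(f_{\alpha,P'_e}\,\|\,f_{a,P_e})\gtrsim|a-\alpha|^2+\|P'-P\|^2 .$$

Together with (16), this yields

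$$|a-\alpha|+\|P'-P\|\lesssim\delta.\tag{17}$$

**Step 4: the cut norm.** Fix $U,V$ and a sign $\varsigma$. Put $y_e=\varsigma\delta h^{U,V}_e\rho(P_e)/J(P_e)=O(\delta)$, and let $P''_e$ be $P_e+y_e$ clipped to $[0,1]$. This vector also has the form (15).

The derivative of $\sum_sf_{\alpha,C_e}(s)\log f_{a,p}(s)$ with respect to $p$ is $J(p)(C_e-p)+O(|a-\alpha|)$. By Taylor's formula and (17),

$$\Lambda_C(a,P'')-\Lambda_C(a,P)\ge\langle J(P)(C-P),P''-P\rangle-O(\delta^2).$$

If clipping occurs at $1$, then $-O(\delta)\le P''_e-P_e-y_e\le0$ and $C_e-P_e\le1-P_e=O(\delta)$. Therefore $(C_e-P_e)(P''_e-P_e-y_e)\ge-O(\delta^2)$. Clipping at $0$ is symmetric. We may thus replace $P''-P$ by $y$ in the last display, which gives

$$\Lambda_C(a,P'')-\Lambda_C(a,P)\ge\varsigma\delta\,\langle h^{U,V},\rho(P)(C-P)\rangle-O(\delta^2).$$

By (16), the left side is at most $O(\delta^2)$. Since $U$, $V$ and $\varsigma$ are arbitrary, (2) gives

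$$\|F_P(C)-C\|_\square=\|\rho(P)(C-P)\|_\square\lesssim\delta .$$

Finally, (5), (14), (17) and Proposition 5(b) give $\|\tilde C-C\|_\square\lesssim\delta$. Proposition 4 then gives $\Delta\lesssim\delta$. We excluded three events, each of probability at most $e^{-N}$. ∎

*Proof of Remark 1.* Use the grids above with $L=N$, and take the uniform prior on pairs $(a,P)$ with $a\in I_L$ and $P$ constant in $\mathcal Q$. Then $K=N^2$ and $\sigma\asymp\delta=N^{-1/2}$.

By (3), a posterior draw has $\ell$ within $4\sigma^2$ of its maximum, except with probability at most $e^{-N}$. On the event of Proposition 5(a), inequality (16) therefore holds for all constant $P'$. Step 3 gives (17), where now $P'\equiv\langle1,C\rangle$. Hence $|\langle1,F_P(C)-C\rangle|\lesssim\delta$, and Proposition 5 transfers this bound to $\langle1,\tilde C-C\rangle$. ∎

## Appendix D. Proofs of the corollaries

*Proof of Corollary 1.* Proposition 1, applied at any one $\alpha\in I$, gives $r_N(\Pi)\ge c\varepsilon$ for large $N$. Proposition 2 gives the matching upper bound.

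If $\log K_N/N\to\infty$, apply Proposition 2 with $K=\min\{K_N,\lfloor e^{N^{3/2}}\rfloor\}$. Otherwise, $\log K_N/N$ is bounded along a subsequence, and there Proposition 1 bounds $r_N$ away from zero. ∎

*Proof of Corollary 2.* Part (a) follows from Section 2.2, which gives $\log K\le N+\log N$.

For the other parts, divide $(0,1/2)$ and $[0,1]$ into intervals of length $1/(2N)$. Specifying the interval of $a$ and of every $P_e$ determines a set of diameter at most $1/N$. It suffices to count the specifications that occur.

In (b), there are at most $q^N(2N)^{q^2+1}$ of them, so $\log K\lesssim N\log q$.

In (c), monotonicity of $\psi$ means that the interval of $P_e$ is determined by comparing a quadratic polynomial in $(\beta,z)$ with $2N$ fixed thresholds. We use the bound of Warren (1968), in the form given by Alon (1995): if $H\ge D$, then $H$ polynomials of degree at most two in $D$ real variables realize at most $(16eH/D)^D$ sign patterns in $\{-,0,+\}^H$. Taking $H=2NM$ and $D=Nd+1$ gives $\log K\lesssim Nd\log N$.

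In all three cases $\log K=o(N^{3/2})$, so Corollary 1 applies. ∎
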